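\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\isdef}{\stackrel{\Delta}{=}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]

\title{Finite-Time Identification of Nonlinear Systems Using Non-Causal Output-Error Models: Sharp Guarantees for Stable and Unstable Plants Under Unknown Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove finite-time guarantees for identifying a nonlinear, partially observed, and possibly unstable plant from one trajectory recorded under an unknown controller. Each candidate model is simulated as a boundary value problem, with stable coordinates fixed at the initial time and unstable coordinates fixed at the final time. Least squares on this non-causal output is biased by feedback. We show that the bias is removed by adding the logarithm of the model's unstable volume growth, a term that does not involve the controller. For a class with $d$ parameters and $n$ states that satisfies a dichotomy condition, and Gaussian measurement noise of known variance $\sigma_v^2$, the resulting estimator recovers the noise-free output with mean-square error $\kappa\sigma_v^2(d+n)/N$, up to a logarithm. The factor $\kappa$ is explicit. For linear feedback of gain $\gamma$ and excitation variance $\sigma_c^2$ it equals $1+\gamma^2\sigma_v^2/\sigma_c^2$, and we prove a matching minimax lower bound. No mixing, concentration, or identifiability condition is assumed. With process noise, we obtain a prediction guarantee under every causal controller. Finally, we exhibit an infinite-dimensional class of nonlinearities that can be learned at the parametric rate $N^{-1/2}$ when the plant is unstable, and only at a slower rate when it is stable.
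\end{abstract}

\noindent\textit{Key words:} Closed-loop identification; Unstable nonlinear systems; Non-causal models; Minimax rates.

\section{Introduction}

Finite-sample identification theory now covers broad classes of nonlinear systems \citep{sattar,ziemann,musavi}, including some unstable ones \citep{siriya}. These results assume that the state is measured exactly, so that identification is a regression of the next state on the current one. An inverted pendulum with a noisy angle sensor is outside their scope. Its state is hidden, and it can be operated only under feedback, which passes the sensor noise into the input.

The guarantees available for such problems need further information. \citet{stamouli} obtain optimal rates for the prediction error method, given a predictor that is Lipschitz in the parameter and given dependence and identifiability conditions. For an unstable nonlinear plant the optimal predictor is a nonlinear filter, for which these conditions are hard to verify. \citet{meroi} treat unstable nonlinear plants through a dual-Youla parameterization. They require the controller to be known, their generalization bound uses independent experiments, and their consistency statement concerns the linear case.

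For linear plants, \citet{aljanaideh} describe unstable modes by non-causal FIR models. \citet{altawaha} combine this representation with instrumental variables and bound the Markov-parameter error from one trajectory without knowing the controller, under instrument-strength and concentration conditions. Their work suggests the question studied here: \emph{once the unstable dynamics are run backward in time, is an unstable nonlinear plant under unknown feedback as easy to learn as a stable plant in open loop?}

The main obstacle is that a non-causal model output depends on future inputs, and future inputs depend on the present noise. The martingale structure used in regression analyses is lost. We instead condition on the whole input record. The model output is then a fixed vector, the instability contributes only a Jacobian, and the controller contributes a weight that is the same for all models. The proof reduces to showing that the excitation keeps the output random in every direction, even when the input is known.

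Several ingredients have earlier sources. Two-sided solutions of nonlinear systems are used in stable inversion \citep{devasia} and shadowing-based data assimilation \citep{deleeuw}. The ill-conditioning of forward simulation is studied by \citet{berliner} and \citet{ribeiro}. For linear plants, our correction is the counterpart of the all-pass noise model of \citet{forssell} and of the Jacobian in the likelihood of non-causal autoregressions \citep{breidt}. We use the square-root likelihood method of \citet{barron} and \citet{zhang}. To our knowledge, the finite-time results below are new.

\textbf{Contributions.} The paper establishes three groups of results.
\begin{itemize}
\item \textbf{Nonlinear closed-loop identification without controller knowledge.} An entropy-corrected non-causal output-error estimator attains the parametric rate for plants with stable and unstable directions (Theorem~\ref{thm:main}). Stability margins and closed-loop state bounds enter only through a logarithm. For input-output models, the dynamics are recovered on every bounded set (Corollary~\ref{cor:dyn}).

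\item \textbf{The cost of unknown feedback.} The controller enters through an explicit factor, which we give for linear, Lipschitz, and discontinuous controllers. For linear controllers it cannot be improved, even by a learner who knows the controller (Theorem~\ref{thm:lower}). One-step prediction does not pay this factor and tolerates process noise (Theorem~\ref{thm:process}).

\item \textbf{Instability can make identification strictly easier.} A twice differentiable nonlinearity in an unstable scalar plant can be estimated at rate $N^{-1/2}$ under every causal controller. In a stable plant, no controller and no estimator can beat $N^{-2/5}$ for the same class (Theorem~\ref{thm:np}).
\end{itemize}

\section{Background and Preliminaries}

Consider, for $k=0,\dots,N-1$, the plant
\begin{equation}
x_{k+1}=f_{\theta_\star}(x_k,u_k),\qquad s_k=h_{\theta_\star}(x_k,u_k),\qquad y_k=s_k+v_k,
\label{eq:plant}
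\end{equation}
where $x_k\in\R^n$, $u_k\in\R^p$, $y_k\in\R^m$, and $\theta_\star\in\Theta\subset\R^d$ is unknown. Process noise is added in Section~\ref{sec:process}. The input is
\begin{equation}
u_k=\cK_k(y_0,\dots,y_{k-1},u_0,\dots,u_{k-1})+c_k,
\label{eq:loop}
\end{equation}
where the measurable maps $\cK_k$ are unknown and $c_k$ is an excitation. The learner observes $(u,y)$. A signal without a time index denotes the stacked record, and $|\cdot|$ is the Euclidean or spectral norm. Unless stated otherwise, $C$ is a universal constant that may change between occurrences. Fix $\delta\in(0,1)$ and constants $L,\Gamma,R\ge1$, which may depend on $N$.

\begin{assumption}\label{ass:noise}
The variables $x_0$, $c_k\sim\mathcal N(0,\sigma_c^2I_p)$, and $v_k\sim\mathcal N(0,\sigma_v^2I_m)$ are mutually independent, with $\sigma_c>0$ and $L^{-1}\le\sigma_v\le L$. The initial state has an unknown density $p_0\le L^n$.
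\end{assumption}

\begin{assumption}\label{ass:bounded}
With probability at least $1-\delta/4$, $|x|^2+|u|^2\le R^2$, where $x=(x_0,\dots,x_N)$.
\end{assumption}

\begin{assumption}\label{ass:lip}
The set $\Theta$ lies in the ball of radius $L$. The maps $f_\theta$, $h_\theta$, and $\partial_xf_\theta$ are continuous, and each of them satisfies
\[
|\varphi_\theta(\xi,\upsilon)-\varphi_{\theta'}(\xi',\upsilon)|\le L|\xi-\xi'|+L(1+|\xi|+|\upsilon|)\,|\theta-\theta'|.
\]
\end{assumption}

\begin{assumption}\label{ass:dich}
The set $\Theta$ is a disjoint union of compact, possibly empty, pieces $\Theta_0,\dots,\Theta_n$. For $\theta\in\Theta_j$ let $\Pi\isdef\operatorname{diag}(I_{n-j},0_j)$. For every such $\theta$, all sequences $(z_k)$ and $(u_k)$, and all $\xi_0,\dots,\xi_N\in\R^n$,
\begin{equation}
\sum_{k=0}^N|\xi_k|^2\le\Gamma^2\Big(|\Pi\xi_0+(I-\Pi)\xi_N|^2+\sum_{k=0}^{N-1}|\xi_{k+1}-\partial_xf_\theta(z_k,u_k)\xi_k|^2\Big).
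\label{eq:dich}
\end{equation}
\end{assumption}

Bounded second moments of $x_k$ and $u_k$ give Assumption~\ref{ass:bounded} with $R^2=\mathcal O(N/\delta)$. Assumption~\ref{ass:dich} is a dichotomy condition. It replaces the exclusion of unit-circle poles in \citet{altawaha}. The index $j$ counts the unstable directions, and its true value need not be known. Appendix~\ref{app:split} verifies the condition in two cases.
\begin{itemize}
\item If every Jacobian $A=\partial_xf_\theta$ satisfies $A^\top\Sigma A-\Sigma\succeq\eta I$, where $\Sigma=I-2\Pi$ and $0<\eta\le1$, then $\Gamma=3L/\eta$. This is a discrete-time dominance inequality \citep[cf.][]{forni}. It covers contracting, expanding, and saddle-type plants.
\item Every linear plant satisfies \eqref{eq:dich} in suitable coordinates with $\Gamma=\mathcal O(N^n)$, even if it has poles on the unit circle.
\end{itemize}
The constants $L,\Gamma,R$ enter our main bound only through the logarithm of
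\[
\Lambda\isdef 2nmNL\Gamma R/\delta .
\]

\subsection{Non-causal representation via a boundary value problem}

Given $\theta$, an input record $u$, and a vector $b\in\R^n$, consider the equations
\begin{equation}
X_{k+1}=f_\theta(X_k,u_k)\quad(0\le k<N),\qquad \Pi X_0+(I-\Pi)X_N=b.
\label{eq:bvp}
\end{equation}
Denote the solution by $X_\theta(b,u)$ and put $A_k=\partial_xf_\theta(X_k,u_k)$. Define the \emph{non-causal output} and the \emph{entropy} of the model by
\begin{equation}
F_\theta(b,u)\isdef\big(h_\theta(X_k,u_k)\big)_{k<N},\qquad
\cE_\theta(b,u)\isdef\log\big|\det\big(\Pi+(I-\Pi)A_{N-1}\cdots A_0\big)\big|.
\end{equation}
For a linear plant with $A=\operatorname{diag}(A_{\rm s},A_{\rm u})$ and no unit-circle poles, $F_\theta$ is the convolution of $u$ with the Laurent coefficients, plus boundary terms. In that case $\cE_\theta=N\log|\det A_{\rm u}|$, which is $N$ times the value of Bode's sensitivity integral.

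\begin{proposition}\label{prop:bvp}
Under Assumptions~\ref{ass:lip} and~\ref{ass:dich}, the following hold.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:bvp} has a unique solution. For fixed $\theta$ and $u$, the map $X_0\mapsto b$ is a $C^1$ diffeomorphism of $\R^n$ whose Jacobian determinant has modulus $e^{\cE_\theta(b,u)}$.
\item[(ii)] Suppose $|X_\theta(b,u)|\le R$, $|u|\le R$, and $\theta'$ lies in the same piece as $\theta$. Replacing $(\theta,b)$ by $(\theta',b')$ changes each of $X$, $F$, and $\cE$ by at most $\Lambda^C(|\theta-\theta'|+|b-b'|)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:split}.\end{proof}

\subsection{Entropy-corrected estimation for closed-loop data}

Define the criterion
\begin{equation}
J(\theta,b)\isdef\frac{|y-F_\theta(b,u)|^2}{2\sigma_v^2}+\cE_\theta(b,u).
\label{eq:J}
\end{equation}
Call $(\theta,b)$ \emph{admissible} if $|X_\theta(b,u)|\le R$. The estimator $(\hat\theta,\hat b)$ minimizes $J$ over admissible pairs, and $\hat s\isdef F_{\hat\theta}(\hat b,u)$. It uses $\sigma_v$ and the bound $R$. It does not use $\cK$, $c$, $\sigma_c$, or $p_0$.

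To see where \eqref{eq:J} comes from, let $b_\star=\Pi x_0+(I-\Pi)x_N$ be the boundary value of the true trajectory, so that $s=F_{\theta_\star}(b_\star,u)$. Let $\phi$ be the $\mathcal N(0,\sigma_v^2I_{mN})$ density, and let
\[
W_0(u,y)\isdef(2\pi\sigma_c^2)^{-pN/2}\exp\big(-|u-\cK(y,u)|^2/2\sigma_c^2\big).
\]
The triple $(x_0,u,y)$ has density $p_0(x_0)W_0(u,y)\phi(y-s)$. By Proposition~\ref{prop:bvp}(i), the density of $(b_\star,u,y)$ is therefore
\begin{equation}
p_0\big(X_{\theta_\star}(b_\star,u)_0\big)\,W_0(u,y)\,e^{-\cE_{\theta_\star}(b_\star,u)}\,\phi\big(y-F_{\theta_\star}(b_\star,u)\big).
\label{eq:density}
\end{equation}
The product of the last two factors is proportional to $e^{-J(\theta_\star,b_\star)}$, and $W_0$ does not depend on the model.

The accuracy of the estimator depends on how much the input reveals about the measurement noise. Put $\tau\isdef\sqrt{2p\log(2pN)}$.

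\begin{assumption}\label{ass:ctrl}
The controller satisfies one of the following conditions, which defines the \emph{feedback factor} $\kappa$.
\begin{enumerate}
\item[(a)] \emph{Linear feedback.} For each $u$, the map $y\mapsto\cK(y,u)$ is affine with linear part of norm at most $\gamma$. Then $\kappa\isdef1+\gamma^2\sigma_v^2/\sigma_c^2$.
\item[(b)] \emph{Lipschitz feedback.} $|\cK_k(y,u)-\cK_k(y',u)|\le\sum_{j=1}^k\gamma_j|y_{k-j}-y'_{k-j}|$, where $\gamma\isdef\sum_{j\ge1}(2j-1)\gamma_j<\infty$. Then $\kappa\isdef(1+\tau\gamma\sigma_v/\sigma_c)^2$.
\item[(c)] \emph{Discontinuous feedback.} $|\cK_k|\le\bar K$, and $\cK_k$ depends on $y$ only through $y_{k-\ell},\dots,y_{k-1}$, where $\ell\ge1$. Then $\kappa\isdef\ell\exp(2\ell\bar K\tau/\sigma_c)$.
\end{enumerate}
\end{assumption}

\noindent\textbf{Controller interpretations.} In all three cases the dependence on time and on past inputs is unrestricted. Case (b) includes saturated and other Lipschitz laws acting on the state of a contracting observer. Case (c) includes relays and quantizers, and gives $\kappa=N^{o(1)}$ for fixed $\ell,\bar K,p,\sigma_c$. In open loop, $\kappa=1$.

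\section{Finite-Time Guarantees for Output and Model Estimation}

We first bound the error in the noise-free output. This error does not depend on the choice of state coordinates, so no identifiability condition is needed.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:noise}--\ref{ass:dich} and~\ref{ass:ctrl}, with probability at least $1-\delta$, every admissible pair satisfies
\begin{equation}
|F_\theta(b,u)-s|^2\le\kappa\sigma_v^2\Big(4\big[J(\theta,b)-J(\theta_\star,b_\star)\big]+C(d+n)\log\Lambda\Big),
\label{eq:uniform}
\end{equation}
and the estimator satisfies
\begin{equation}
\frac1N\sum_{k=0}^{N-1}|\hat s_k-s_k|^2\le C\,\kappa\,\sigma_v^2\,\frac{(d+n)\log\Lambda}{N}.
\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Apart from $\kappa$, \eqref{eq:main} is the usual bound for nonlinear regression with a fixed design and $d+n$ parameters. It holds for every $N$. By \eqref{eq:uniform}, it also holds for approximate minimizers, with a tolerance of order $(d+n)\log\Lambda$ in $J$.

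For input-output models, the bound extends from the recorded trajectory to the dynamics.

\begin{corollary}\label{cor:dyn}
In the setting of Theorem~\ref{thm:main}, let $m=p=1$ and let the models have the form
\[
s_{k+1}=g_\theta(x_k)+\beta_\theta u_k,\qquad x_k=(s_{k-n+1},\dots,s_k),\qquad\beta_{\theta_\star}\ne0.
\]
Suppose that $R^2\le MN$ and $|\cK_k|\le M\big(1+\sum_{j=1}^k\rho^j(|y_{k-j}|+|u_{k-j}|)\big)$ for constants $M$ and $\rho\in(0,1)$. For each ball $\mathcal B\subset\R^{n+1}$, with probability at least $1-2\delta$,
\[
\int_{\mathcal B}\big|g_{\hat\theta}(\xi)+\beta_{\hat\theta}\upsilon-g_{\theta_\star}(\xi)-\beta_{\theta_\star}\upsilon\big|^2\,d\xi\,d\upsilon\le C'\kappa\,\frac{(d+n)\log\Lambda}{N}.
\]
Here $C'$ depends only on the true plant and on $\mathcal B,M,\rho,L,\sigma_c,\sigma_v,\delta$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

The next result shows that under linear feedback the dependence of \eqref{eq:main} on $N$, the dimension, the gain, and both noise levels is optimal up to the logarithm.

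\begin{theorem}\label{thm:lower}
Let $d\ge1$, let $\gamma,\sigma_c,\sigma_v>0$, and let $N\ge\max\{40,\gamma^2\sigma_v^2/\sigma_c^2\}$. There is a $d$-parameter class of unstable plants with $n=2d$, all stabilized by $u_k=-\gamma y_{k-1}+c_k$ and satisfying the assumptions of Theorem~\ref{thm:main}, with the following property. For every estimator $\hat s$, even one that knows $\cK$, $c$, and $p_0$, some plant in the class gives
\[
\frac1N|\hat s-s|^2\ge2^{-15}\Big(1+\frac{\gamma^2\sigma_v^2}{\sigma_c^2}\Big)\sigma_v^2\,\frac dN
\]
with probability at least $1/8$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Process noise and unknown noise levels}\label{sec:process}

Now let model $\theta$ have state equation $x_{k+1}=f_\theta(x_k,u_k)+G_\theta w_k$ and measurement noise level $\sigma_\theta\in[L^{-1},L]$. The $w_k\sim\mathcal N(0,I_n)$ are independent of each other and of $(x_0,c,v)$. The maps $\theta\mapsto G_\theta$ and $\theta\mapsto\sigma_\theta$ are $L$-Lipschitz, and $G_\theta$ may have any rank.

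Let $\mathsf p_k$ be the true density of $y_k$ given $y_0,\dots,y_{k-1},u_0,\dots,u_k$. Let $\mathsf q_{\theta,k}$ be the same density under model $\theta$, with $x_0$ uniform on the ball of radius $2R$. Let $\Theta^\epsilon$ be the union of one maximal $\epsilon$-separated subset of each piece, where $\epsilon=\Lambda^{-C_0}$ and $C_0$ is a sufficiently large universal constant.

\begin{theorem}\label{thm:process}
Let Assumptions~\ref{ass:noise}--\ref{ass:dich} hold for this plant, and let the controller in \eqref{eq:loop} be arbitrary. If $\hat\theta$ maximizes $\prod_k\mathsf q_{\theta,k}(y_k)$ over $\Theta^\epsilon$, then with probability at least $1-\delta$,
\[
\frac1N\sum_{k=0}^{N-1}\Big(1-\int\sqrt{\mathsf p_k\,\mathsf q_{\hat\theta,k}}\Big)\le C\,\frac{(d+n)\log\Lambda}{N}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:process}.\end{proof}

Thus the learned predictor approaches the optimal nonlinear predictor in Hellinger distance, with no assumption of filter stability. The non-causal representation is what allows a grid of mesh $\Lambda^{-C_0}$ when the plant is unstable and the noise is degenerate.

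\subsection{Nonparametric plants}

Consider the scalar plant
\begin{equation}
x_{k+1}=ax_k+g(x_k)+u_k,\qquad y_k=x_k+v_k,\qquad 0\le k\le N+1.
\label{eq:np}
\end{equation}
The function $g$ belongs to the class $\mathcal G_r$ of $2\pi$-periodic $C^r$ functions with $\max_{0\le j\le r}\|g^{(j)}\|_\infty\le1/4$, where $r\ge2$ is an integer. The noises are as in Assumption~\ref{ass:noise}, and $x_0$ is independent of them with an arbitrary law. Here the learner knows $a,\sigma_c,\sigma_v$ and, as in \citet{altawaha}, also observes $c$. Write $\langle\psi\rangle$ for the mean of $\psi$ over a period, $\|\psi\|^2=\langle|\psi|^2\rangle$, and $\psi_j$ for the Fourier coefficients.

\begin{theorem}\label{thm:np}
Let the controller in \eqref{eq:loop} be arbitrary.
\begin{enumerate}
\item[(i)] If $a\ge3/2$, the estimator defined below satisfies $\sup_{g\in\mathcal G_r}\E\|\hat g-g\|^2\le C_1/N$.
\item[(ii)] If $|a|\le1/2$, every estimator satisfies $\sup_{g\in\mathcal G_r}\E\|\hat g-g\|^2\ge c_1N^{-2r/(2r+1)}$.
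\end{enumerate}
The constants $C_1,c_1>0$ depend only on $a,r,\sigma_c,\sigma_v$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:np}.\end{proof}

Let $\nu$ be the density of $c_k$ modulo $2\pi$ with respect to $dx/2\pi$, and put $\omega_k=1/\nu(c_{k-1})$. Define
\[
\check g_j\isdef\frac1N\sum_{k=1}^N\omega_k(y_{k+1}-ay_k-u_k)e^{-\mathrm ijy_k+\sigma_v^2j^2/2},\qquad
\Psi(z)^2\isdef\sum_{j\ne0}\frac1{j^2}\Big|\frac1N\sum_{k=1}^N\omega_ke^{-\mathrm ijz_k}\Big|^2.
\]
For $\tilde g\in\mathcal G_2$, solve $\tilde x_{k+1}=a\tilde x_k+\tilde g(\tilde x_k)+u_k$ backward from $\tilde x_{N+1}=y_{N+1}$. The estimator $\hat g$ minimizes
\[
T(\tilde g)\isdef\Big(\sum_{|j|\le j_0}|\tilde g_j-\check g_j|^2\Big)^{1/2}+\Psi(\tilde x)
\]
over $\mathcal G_2$, up to an error $1/N$. The integer $j_0$ depends only on $a,\sigma_c,\sigma_v$.

\smallskip\noindent\textit{Why instability helps.} After weighting by $\omega_k$, the true states are uniform modulo $2\pi$. An error in $\tilde g$ distorts the distribution of the states reconstructed by backward simulation, so $g$ can be estimated as accurately as a distribution function. A similar effect is known in transformation models \citep{horowitz}. The first term of $T$ handles finitely many low frequencies by deconvolution \citep[cf.][]{fan}.

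\section{Illustrative Examples}

\begin{example}[The correction is necessary]
Let $s_k=x_{k+1}=2x_k+\frac32u_k$ and $u_k=-y_{k-1}+c_k$, which is a stable loop. The competing model $s_k=x_{k+1}=a(x_k+u_k)$, with $a$ large and $b=0$, has non-causal output $-\sum_{j\ge0}a^{-j}u_{k+1+j}$, where the sum stops at the end of the record. Since $y_k+u_{k+1}=c_{k+1}$, its mean-square residual tends to $\sigma_c^2+\mathcal O(1/a)$. That of the true model tends to $\sigma_v^2$. If $\sigma_c<\sigma_v$, non-causal least squares therefore prefers the wrong plant as $N\to\infty$. Criterion \eqref{eq:J} adds $N\log a$ to the wrong model and $N\log2$ to the true one.
\end{example}

\begin{example}[Inverted pendulum]
Let $s_{k+1}=2s_k-s_{k-1}+\varphi_\theta(s_k)+\beta_\theta u_k$, where $\varphi_\theta'\ge0$. Take $x_k=(s_{k-1},s_k)$ and $\Pi=\operatorname{diag}(1,0)$, so that $b=(s_{-1},s_N)$. Eliminating the first state coordinate from the linearized problem leaves the $N\times N$ tridiagonal matrix $\mathcal T$ with diagonal entries $2+\varphi_\theta'(s_k)$ and off-diagonal entries $-1$. Since $\mathcal T\succeq4(N+1)^{-2}I$, Assumption~\ref{ass:dich} holds with $\Gamma=CN^2$. The three-term recurrence for tridiagonal determinants gives $\cE_\theta=\log\det\mathcal T$.

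A discretized pendulum above the horizontal has $\varphi_\theta(s)=\alpha\sin s$ for $|s|\le\pi/2$, which we extend by constants. For this model, and any loop satisfying its hypotheses, Corollary~\ref{cor:dyn} recovers $(\alpha,\beta)$ from noisy angle measurements with error $\mathcal O(\sqrt{\kappa\log N/N})$.
\end{example}

\section{Conclusion}

Non-causal simulation with an entropy correction identifies unstable nonlinear plants under unknown feedback at the rate of ordinary regression, multiplied by an explicit feedback factor. That factor is sharp for linear controllers. In a nonparametric scalar class, instability improves the minimax rate.

The results have definite limits. Theorem~\ref{thm:main} requires a global dichotomy, a known measurement noise level, and no process noise. With process noise we bound the prediction error only. The criteria are nonconvex, and we do not give a polynomial-time method for minimizing them.

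\appendix
\bigskip\noindent
Appendix~\ref{app:split} treats the boundary value problem. Appendix~\ref{app:main} proves the main bound and its corollary. Appendices~\ref{app:lower}--\ref{app:np} prove the other three theorems.

\section{Stable and Unstable Splitting}\label{app:split}

\subsection{Sufficient conditions for Assumption~\ref{ass:dich}}

Write $A_k=\partial_xf_\theta(z_k,u_k)$, $\zeta_k=\xi_{k+1}-A_k\xi_k$, and $b=\Pi\xi_0+(I-\Pi)\xi_N$. If $A_k^\top\Sigma A_k-\Sigma\succeq\eta I$, then $|A_k|\le L$ gives
\[
\xi_{k+1}^\top\Sigma\xi_{k+1}-\xi_k^\top\Sigma\xi_k\ge\eta|\xi_k|^2-2L|\xi_k||\zeta_k|-|\zeta_k|^2\ge\frac\eta2|\xi_k|^2-\frac{3L^2}\eta|\zeta_k|^2.
\]
The left sides sum to $|b|^2-|\Pi\xi_N|^2-|(I-\Pi)\xi_0|^2\le2|b|^2-|\xi_N|^2$. Hence $|\xi|^2\le6L^2\eta^{-2}(|b|^2+|\zeta|^2)$.

For a linear plant, choose coordinates with $A=\operatorname{diag}(A_{\rm s},A_{\rm u})$, where $A_{\rm s}$ and $A_{\rm u}^{-1}$ have spectral radius at most one. Solve the first block forward and the second backward. Every block of the map $(b,\zeta)\mapsto\xi$ then has norm at most $\max_{0\le j\le N}\max\{|A_{\rm s}^j|,|A_{\rm u}^{-j}|\}=\mathcal O(N^{n-1})$. Thus $\Gamma=\mathcal O(N^n)$.

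\subsection{Proof of Proposition~\ref{prop:bvp}}

Fix $u$ and define
\[
\mathcal R_\theta(X)\isdef\big(\Pi X_0+(I-\Pi)X_N,\ (X_{k+1}-f_\theta(X_k,u_k))_{k<N}\big).
\]
By \eqref{eq:dich}, its derivative $\mathcal M$ satisfies $|\mathcal M^{-1}|\le\Gamma$ everywhere. Hadamard's theorem states that a $C^1$ self-map of a Euclidean space whose derivative has a uniformly bounded inverse is a diffeomorphism. So $X_\theta(b,u)=\mathcal R_\theta^{-1}(b,0)$ is well defined, and $\mathcal R_\theta^{-1}$ is $\Gamma$-Lipschitz. The $C^1$ map $b\mapsto X_0$ is inverted by forward simulation, whose derivative is $\Pi+(I-\Pi)A_{N-1}\cdots A_0$. This proves (i).

The matrix $\mathcal M$ is the composition of the unit triangular map $\xi\mapsto(\xi_0,\zeta)$ with the block triangular map $(\xi_0,\zeta)\mapsto(b,\zeta)$. Hence $\cE=\log|\det\mathcal M|$.

For (ii), let primes denote quantities at $(\theta',b')$, and put $\varrho=L(\sqrt N+2R)|\theta-\theta'|$. Then
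\[
|X-X'|\le\Gamma|\mathcal R_{\theta'}(X)-\mathcal R_{\theta'}(X')|\le\Gamma(|b-b'|+\varrho).
\]
By Assumption~\ref{ass:lip}, both $|F-F'|$ and $\max_k|A_k-A_k'|$ are at most $L|X-X'|+\varrho$. Finally, $\log|\det(I+E)|$ is at most the nuclear norm of $E$, so
\[
\cE'-\cE=\log\big|\det\big(I+\mathcal M^{-1}(\mathcal M'-\mathcal M)\big)\big|\le\Gamma nN\max_k|A_k-A'_k|.
\]
The same bound holds with $\mathcal M$ and $\mathcal M'$ exchanged. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:dyn}}\label{app:main}

\subsection{Conditioning on the input record}

\begin{lemma}\label{lem:mask}
Under Assumption~\ref{ass:ctrl}, there is a bounded function $W\ge W_0$ with the following properties, where $Z(u,F)\isdef\int W(u,y)\phi(y-F)\,dy$.
\begin{enumerate}
\item[(i)] If $S(u)$ is the output of any model simulated forward from a fixed initial state, then $\int Z(u,S(u))\,du\le2$.
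\item[(ii)] For every $u$ and all $F,F'\in\R^{mN}$,
\[
\int W(u,y)\sqrt{\phi(y-F)\phi(y-F')}\,dy\le\sqrt{Z(u,F)Z(u,F')}\,\exp\Big(-\frac{|F-F'|^2}{8\kappa\sigma_v^2}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), take $W=W_0$. In cases (b) and (c), let $\tau_0=\tau/\sqrt p\ge1$. Define $H(t)=t^2/2$ for $|t|\le\tau_0$ and $H(t)=\tau_0|t|-\tau_0^2/2$ otherwise, and set
\[
U_k\isdef\sum_{i=1}^pH\big((u_k-\cK_k)_i/\sigma_c\big),\qquad W\isdef(2\pi\sigma_c^2)^{-pN/2}e^{-\sum_kU_k}.
\]
Then $W\ge W_0$, and $U_k$ is $(\tau/\sigma_c)$-Lipschitz as a function of $\cK_k$. Also
\[
(2\pi)^{-1/2}\int e^{-H}\le1+e^{-\tau_0^2/2}=1+\frac1{2pN}.
\]
Integrate in the order $y_{N-1},u_{N-1},y_{N-2},\dots,u_0$. By causality, each variable appears in only one remaining factor when it is integrated. The total is at most $(1+1/(2pN))^{pN}\le2$, which proves (i).

For (ii), fix $u$ and let $\mu_F$ be the probability measure with density proportional to $W(u,y)\phi(y-F)$. The function $\Phi(F)=\log Z(u,F)+|F|^2/2\sigma_v^2$ has Hessian $\sigma_v^{-4}\operatorname{Cov}_{\mu_F}(y)$. The integral in (ii), divided by $\sqrt{Z(u,F)Z(u,F')}$, equals
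\[
\exp\Big(\Phi\big(\tfrac{F+F'}2\big)-\tfrac12\Phi(F)-\tfrac12\Phi(F')\Big).
\]
Thus (ii) follows from strong convexity of $\Phi$ once we show that
\begin{equation}
\operatorname{Cov}_{\mu_F}(y)\succeq(\sigma_v^2/\kappa)I\qquad\text{for all }F.
\label{eq:cov}
\end{equation}

\emph{Case (a).} If $K$ is the linear part of the controller, $\mu_F$ is Gaussian with covariance $(\sigma_v^{-2}I+\sigma_c^{-2}K^\top K)^{-1}$. This gives \eqref{eq:cov}.

\emph{Case (b).} Mollifying $U_k$ in $y$ preserves its Lipschitz bounds, and the mollifications converge uniformly. We may therefore assume that $U_k$ is smooth with bounded first and second derivatives. Let $V=|y-F|^2/2\sigma_v^2+\sum_kU_k$, and take expectations under $\mu_F$. Integration by parts gives
\[
\E[(y-\E y)\nabla V^\top]=I,\qquad \mathcal I\isdef\E[\nabla V\nabla V^\top]=\sigma_v^{-2}I+\sum_k\E\nabla^2U_k.
\]
The first identity and Cauchy--Schwarz give $\operatorname{Cov}(y)\succeq I/|\mathcal I|$.

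Let $\partial_\alpha$ and $\partial_\beta$ be derivatives along unit vectors in the blocks $y_i$ and $y_j$. Put $\gamma_l=0$ for $l\le0$. Another integration by parts yields
\[
|\E\,\partial_\alpha\partial_\beta U_k|=|\E[\partial_\beta U_k\,\partial_\alpha V]|\le(\tau/\sigma_c)\,\gamma_{k-j}\,|\mathcal I|^{1/2}.
\]
By symmetry, $\gamma_{k-j}$ may be replaced by $\min\{\gamma_{k-i},\gamma_{k-j}\}$. For each $i$,
\[
\sum_{j,k}\min\{\gamma_{k-i},\gamma_{k-j}\}\le\sum_{l,l'\ge1}\gamma_{\max\{l,l'\}}=\gamma .
\]
The norm of a symmetric block matrix is at most its largest row sum of block norms. Hence $|\mathcal I|\le\sigma_v^{-2}+(\tau\gamma/\sigma_c)|\mathcal I|^{1/2}$. It follows that $|\mathcal I|^{1/2}\le\sigma_v^{-1}+\tau\gamma/\sigma_c$, which gives \eqref{eq:cov}.

\emph{Case (c).} Given $\alpha\in\R^{mN}$, choose a residue class $\mathcal S$ modulo $\ell$ with $\sum_{i\in\mathcal S}|\alpha_i|^2\ge|\alpha|^2/\ell$. Condition on $(y_i)_{i\notin\mathcal S}$. Each $U_k$ involves at most one of the remaining blocks, so these blocks are conditionally independent. Each block enters at most $\ell$ of the $U_k$, and each $U_k$ has oscillation at most $2\bar K\tau/\sigma_c$. The conditional density of $y_i$ is therefore at least $e^{-2\ell\bar K\tau/\sigma_c}$ times the $\mathcal N(F_i,\sigma_v^2I)$ density. Its covariance is then at least $e^{-2\ell\bar K\tau/\sigma_c}\sigma_v^2I$. The law of total variance gives $\operatorname{Var}(\alpha^\top y)\ge\sigma_v^2|\alpha|^2/\kappa$.
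\end{proof}

\subsection{An exponential moment bound}

Let $\Omega\le(4R)^n$ be the volume of the ball of radius $2R$ in $\R^n$. Define
\[
z_\theta(b,u)\isdef\mathbf 1\{|X_\theta(b,u)|\le2R\}\,e^{-\cE_\theta(b,u)}Z\big(u,F_\theta(b,u)\big).
\]
Where $z_\theta\ne0$, both $b$ and $X_0$ lie in this ball. Change variables from $b$ to $X_0$ at fixed $u$, and then apply Lemma~\ref{lem:mask}(i) at fixed $X_0$. This gives
\begin{equation}
\iint z_\theta(b,u)\,db\,du\le2\Omega .
\label{eq:mass}
\end{equation}
Now put
\begin{align*}
D(\theta,b)&\isdef\frac{|F_\theta(b,u)-s|^2}{8\kappa\sigma_v^2}-\frac{J(\theta,b)-J(\theta_\star,b_\star)}2,\\
I_\theta&\isdef\mathbf 1\{|x|\le R\}\int\mathbf 1\{|X_\theta(b,u)|\le2R\}\,e^{D(\theta,b)}\,db .
\end{align*}
Compute $\E I_\theta$ from the density \eqref{eq:density}, using $p_0\le L^n$ and $W_0\le W$. Abbreviate $F=F_\theta(b,u)$ and $F_\star=F_{\theta_\star}(b_\star,u)$, and likewise for $\cE$. Apart from the indicators, the integrand is at most
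\[
L^n\,e^{-(\cE+\cE_\star)/2}\exp\Big(\frac{|F-F_\star|^2}{8\kappa\sigma_v^2}\Big)\,W(u,y)\sqrt{\phi(y-F)\phi(y-F_\star)}.
\]
The indicators and the quantities $F,F_\star,\cE,\cE_\star$ are functions of $(b,b_\star,u)$ alone. We may therefore integrate over $y$ first and apply Lemma~\ref{lem:mask}(ii). Cauchy--Schwarz and \eqref{eq:mass} then give
\begin{equation}
\E I_\theta\le L^n\iiint\sqrt{z_\theta(b,u)\,z_{\theta_\star}(b_\star,u)}\,db\,db_\star\,du\le2L^n\Omega^2.
\label{eq:moment}
\end{equation}

\subsection{Assembling the theorem}

The grid $\Theta^\epsilon$ of Section~\ref{sec:process} has at most $(n+1)(3L/\epsilon)^d\le\Lambda^{C(d+n)}$ points. By Assumption~\ref{ass:bounded}, \eqref{eq:moment}, and Markov's inequality, the following hold together with probability at least $1-\delta$:
\begin{equation}
|x|^2+|u|^2\le R^2,\qquad |v|^2\le\frac{4mN\sigma_v^2}\delta,\qquad\sum_{\theta\in\Theta^\epsilon}I_\theta\le\Lambda^{C(d+n)}.
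\label{eq:event}
\end{equation}
Work on this event, and let $(\theta,b)$ be admissible. Assumption~\ref{ass:lip} gives $|F_\theta(b,u)-s|\le2LR+2L^2(\sqrt N+2R)$. Choose $\theta'\in\Theta^\epsilon$ in the same piece with $|\theta'-\theta|\le\epsilon$, and let $|b'-b|\le\epsilon$. Proposition~\ref{prop:bvp}(ii) and these bounds show that passing to $(\theta',b')$ changes $X$ and $D$ by at most $\Lambda^{C_2}\epsilon$, where the universal constant $C_2$ does not depend on $C_0$.

Take $C_0\ge C_2$. Then $|X_{\theta'}(b',u)|\le2R$ and $D(\theta',b')\ge D(\theta,b)-1$. The ball of such $b'$ has volume at least $(\epsilon/n)^n$, so
\[
(\epsilon/n)^ne^{D(\theta,b)-1}\le I_{\theta'}\le\Lambda^{C(d+n)}.
\]
Hence $D(\theta,b)\le C(d+n)\log\Lambda$, which is \eqref{eq:uniform}. The admissible set is compact and contains $(\theta_\star,b_\star)$, so a minimizer exists and $J(\hat\theta,\hat b)\le J(\theta_\star,b_\star)$. This gives \eqref{eq:main}. \qed

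\subsection{Proof of Corollary~\ref{cor:dyn}}\label{app:cor}

Let $\Delta_\theta(\xi,\upsilon)=g_\theta(\xi)+\beta_\theta\upsilon-g_{\theta_\star}(\xi)-\beta_{\theta_\star}\upsilon$ and $e=\hat s-s$. Below, $C',c'>0$ have the dependence stated in the corollary. Since $|\Delta_\theta|\le C'$ on $\mathcal B$, we may assume $N\ge4(n+1)$. For $n-1\le k\le N-2$, subtracting the two recursions gives
\[
|\Delta_{\hat\theta}(x_k,u_k)|\le|e_{k+1}|+L\Big(\sum_{j=0}^{n-1}e_{k-j}^2\Big)^{1/2}.
\]
Therefore
\begin{equation}
\sum_{k=n-1}^{N-2}\Delta_{\hat\theta}(x_k,u_k)^2\le4nL^2|e|^2.
\label{eq:eqerr}
\end{equation}

Let $\mathcal H_k=\sigma(x_0,c_j,v_j:j<k)$ and $\chi_k=|x_k|+\sum_{j=1}^k\rho^j(|y_{k-j}|+|u_{k-j}|)$. Consider the times $k\le N-2-n$ that are multiples of $n+1$. On \eqref{eq:event} we have $\sum_k\chi_k^2\le C'N$. So for a suitable deterministic threshold $C'$, at least $c'N$ of these times satisfy $\chi_k\le C'$.

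Given $\mathcal H_k$, the vector $(s_{k+1},\dots,s_{k+n},u_{k+n},v_k,\dots,v_{k+n-1})$ has a density. It equals $|\beta_{\theta_\star}|^{-n}$ times the Gaussian density of the corresponding values of $c_k,\dots,c_{k+n},v_k,\dots,v_{k+n-1}$. If $\chi_k\le C'$ and the vector lies in a bounded set, the plant equation bounds the inputs, and the growth condition on $\cK$ then bounds the $c_j$. Integrating the $v_j$ over $[-1,1]$ shows that $(x_{k+n},u_{k+n})$ has conditional density at least $c'$ on $\mathcal B$.

For fixed $\theta$, let $Y_k=(\mathbf 1_{\mathcal B}\Delta_\theta^2)(x_{k+n},u_{k+n})/C'$, scaled to lie in $[0,1]$. It is $\mathcal H_{k+n+1}$-measurable. Since $e^{-t}\le1-t/2$ on $[0,1]$,
\[
\E\exp\sum_k\big(\tfrac12\E[Y_k\mid\mathcal H_k]-Y_k\big)\le1,
\]
where the sum runs over all the times considered above. Apply Markov's inequality and a union bound over $\Theta^\epsilon$. On \eqref{eq:event}, outside a further event of probability $\delta$, every grid point satisfies
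\[
c'N\int_{\mathcal B}\Delta_\theta^2\le\sum_kY_k+C(d+n)\log\Lambda .
\]
Apply this to a grid point within $\epsilon$ of $\hat\theta$, which changes $\Delta_{\hat\theta}$ by at most $C'/N$ on $\mathcal B$. Then \eqref{eq:eqerr} and \eqref{eq:main} finish the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

First let $d=1$ and identify $\R^2$ with $\mathbb C$. Put $\beta=3/(2\gamma)$ and $u_0=c_0$, and consider
\[
s_k=x_{k+1}=e^{\mathrm i\theta}(2x_k+\beta u_k),\qquad\theta\in[0,1],\qquad x_0\sim\mathcal N(0,\tfrac34\sigma_v^2I_2).
\]
The dominance inequality holds with $\Pi=0$ and $\eta=1$. The closed loop is the stable recursion
\begin{equation}
s_k=e^{\mathrm i\theta}\big(\tfrac12s_{k-1}+\tfrac32(c_k/\gamma-v_{k-1})\big),\qquad k\ge1.
\label{eq:cl}
\end{equation}
Thus all assumptions hold, with $\Lambda$ polynomial in $N,d,1/\delta$ and in $\gamma,\sigma_c,\sigma_v$ and their reciprocals.

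\emph{Two plants are hard to distinguish.} The Kalman filter is stationary, with gain $3/4$ and innovation covariance $4\sigma_v^2I_2$. Its prediction of $y_k$ satisfies $\bar y_0=e^{\mathrm i\theta}\beta c_0$ and
\[
\bar y_k=e^{\mathrm i\theta}\big(\tfrac12\bar y_{k-1}+\tfrac32y_{k-1}+\beta u_k\big)=e^{\mathrm i\theta}\big(\tfrac12\bar y_{k-1}+\beta c_k\big).
\]
Hence $\bar y_k=\beta\sum_{j=0}^k2^{-j}e^{\mathrm i(j+1)\theta}c_{k-j}$. Let $\vartheta=\gamma\sigma_v/(4\sigma_c\sqrt N)\le1/4$. The Kullback--Leibler divergence between the laws of $(c,u,y)$ at $\theta=0$ and $\theta=\vartheta$ is at most
\[
N\,\frac{2\sigma_c^2\beta^2\vartheta^2}{8\sigma_v^2}\sum_{j\ge0}\frac{(j+1)^2}{4^j}=\frac5{48}.
\]
By Pinsker's inequality, every test errs with probability at least $3/8$ under the uniform prior on $\{0,\vartheta\}$.

\emph{An accurate output estimate distinguishes them.} Consider the test that selects the value of $\theta\in\{0,\vartheta\}$ minimizing
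\[
\Big(\sum_{k=1}^{N-1}|e^{-\mathrm i\theta}\hat s_k-2\hat s_{k-1}-\beta u_k|^2\Big)^{1/2}.
\]
This expression is $3$-Lipschitz in $\hat s$. At $\hat s=s$ it is zero for the true value and at least $\vartheta S/2$ for the other, where $S^2=\sum_{k=1}^{N-1}|s_k|^2$. An error of the test therefore implies $|\hat s-s|\ge\vartheta S/12$.

By \eqref{eq:cl}, $S^2\ge\sum_{k=2}^{N-1}|c_k/\gamma-v_{k-1}|^2$. This sum is $\sigma_v^2+\sigma_c^2/\gamma^2$ times a chi-square variable with $2N-4$ degrees of freedom. For $N\ge40$, Chebyshev's inequality shows that this variable is at least $N$ with probability at least $7/8$. So with probability at least $1/4$,
\begin{equation}
|\hat s-s|^2\ge\frac{\vartheta^2N(\sigma_v^2+\sigma_c^2/\gamma^2)}{144}=\frac{\sigma_v^2}{2304}\Big(1+\frac{\gamma^2\sigma_v^2}{\sigma_c^2}\Big).
\label{eq:block}
\end{equation}

For general $d$, take $d$ independent copies with the product prior. For any one copy, the other copies only randomize the test, so \eqref{eq:block} holds for that copy with probability at least $1/4$. The fraction of copies satisfying \eqref{eq:block} has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. The same is true for some parameter in the support of the prior, and $8\cdot2304<2^{15}$. \qed

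\section{Proof of Theorem~\ref{thm:process}}\label{app:process}

Let $P=\prod_k\mathsf p_k(y_k)$, $Q_\theta=\prod_k\mathsf q_{\theta,k}(y_k)$, and $\mathcal D_\theta=\sum_k(1-\int\sqrt{\mathsf p_k\mathsf q_{\theta,k}})$. Successive conditioning and the inequality $t\le e^{t-1}$ give $\E[\sqrt{Q_\theta/P}\,e^{\mathcal D_\theta}]\le1$. Thus, with probability at least $1-\delta/4$,
\begin{equation}
\mathcal D_\theta\le\tfrac12\log(P/Q_\theta)+C(d+n)\log\Lambda\qquad\text{for all }\theta\in\Theta^\epsilon.
\label{eq:hell}
\end{equation}
Let $\theta'$ be a grid point in the piece of $\theta_\star$ with $|\theta'-\theta_\star|\le\epsilon$. Since $Q_{\hat\theta}\ge Q_{\theta'}$, it suffices to bound $Q_{\theta'}/P$ from below.

Define $X_\theta(b,u,w)=\mathcal R_\theta^{-1}(b,(G_\theta w_k)_k)$, with the associated $F_\theta$ and $\cE_\theta$. The proof of Proposition~\ref{prop:bvp} applies after adding $L|w||\theta-\theta'|$ to $\varrho$. Let $\phi_\theta$ be the $\mathcal N(0,\sigma_\theta^2I_{mN})$ density. The controller factors cancel in each predictive density. Changing variables from $x_0$ to $b$ then gives
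\begin{align*}
P&=\iint p_0(X_{\theta_\star,0})\,e^{-\cE_{\theta_\star}}\phi_{\theta_\star}(y-F_{\theta_\star})\,db\,d\mathbb P(w),\\
Q_{\theta'}&=\iint\Omega^{-1}\mathbf 1\{|X_{\theta',0}|\le2R\}\,e^{-\cE_{\theta'}}\phi_{\theta'}(y-F_{\theta'})\,db\,d\mathbb P(w).
\end{align*}
Let $\mathcal A$ be the set of $(b,w,u,y)$ on which
\[
|X_{\theta_\star}|^2+|u|^2\le R^2,\qquad|w|^2+|y-F_{\theta_\star}|^2/\sigma_{\theta_\star}^2\le8(n+m)N/\delta .
\]
At the true values, $\mathbb P(\mathcal A^c)\le3\delta/8$. On $\mathcal A$, passing from $\theta_\star$ to $\theta'$ changes $X$ and $\log\phi_\theta(y-F_\theta)-\cE_\theta$ by at most one, provided $C_0$ is large enough. There the second integrand is at least $(e\Omega L^n)^{-1}$ times the first. The first integrand, divided by $P$, is the conditional density of $(b_\star,w)$ given $(u,y)$. Therefore
\[
Q_{\theta'}/P\ge(e\Omega L^n)^{-1}\,\mathbb P(\mathcal A\mid u,y).
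\]
By Markov's inequality, $\mathbb P(\mathcal A\mid u,y)\ge1/2$ with probability at least $1-3\delta/4$. Substituting into \eqref{eq:hell} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:np}}\label{app:np}

For part (i) it suffices to take $r=2$. In this appendix $C$ may depend on $a,\sigma_c,\sigma_v$, but not on $j_0$. Write $f(\xi)=a\xi+g(\xi)$, so that $f'\ge\lambda\isdef5/4$. Put $|z|_N^2=N^{-1}\sum_{k=1}^N|z_k|^2$ and $\|\psi\|_{H^1}^2=\|\psi\|^2+\|\psi'\|^2$.

\subsection{Martingale terms}

Let $\cF_k=\sigma(x_0,c_0,\dots,c_{k-1},v_0,\dots,v_k)$. Then $x_k=\bar x_k+c_{k-1}$, where $\bar x_k$ is $\cF_{k-1}$-measurable. The density $\nu$ is smooth and positive, so $\omega_k\le C$. For periodic $\psi$,
\begin{equation}
\E[\omega_k\psi(x_k)\mid\cF_{k-1}]=\langle\psi\rangle,\qquad\E[\psi(x_k)\mid\cF_{k-1}]=\langle\psi\,\nu(\cdot-\bar x_k)\rangle .
\label{eq:unif}
\end{equation}
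In particular, $\E\Psi(x)^2\le C/N$.

We have $y_{k+1}-ay_k-u_k=g(x_k)+v_{k+1}-av_k$. By \eqref{eq:unif}, the $k$th summand of $\check g_j$ has conditional mean $g_j$ given $\cF_{k-1}$. The term $av_k$ contributes nothing, by \eqref{eq:unif} when $j\ne0$ and by $\E v_k=0$ when $j=0$. The summand is $\cF_{k+1}$-measurable. Treating even and odd $k$ separately gives $\E|\check g_j-g_j|^2\le Ce^{\sigma_v^2j^2}/N$.

For $\tilde g=g$, backward simulation gives $|\tilde x_k-x_k|\le\lambda^{k-N-1}|v_{N+1}|$. Since $\sum_{j\ne0}j^{-2}|e^{\mathrm ijt}-1|^2\le C|t|$, we get $|\Psi(\tilde x)-\Psi(x)|\le C|v_{N+1}|^{1/2}/N$. Thus $\E T(g)^2\le C(j_0)/N$.

For periodic $\alpha,\beta$, define
\[
\cQ_0(\alpha,\beta)=\frac1N\sum_{l=1}^N\alpha(x_l)\beta(x_l),\qquad
\cQ_1(\alpha,\beta)=\frac1N\sum_{l=1}^N\sum_{k=1}^l\frac{\omega_k\alpha(x_k)\beta(x_l)}{f'(x_k)\cdots f'(x_l)}.
\]
Let $\bar\cQ_i$ be obtained by replacing the $l$th term by its conditional mean given $\cF_{l-1}$. For $\alpha=e^{\mathrm ij\cdot}$ and $\beta=e^{\mathrm ij'\cdot}$, the difference $\cQ_i-\bar\cQ_i$ is an average of martingale differences bounded by $C$. Hence
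\[
Z_i^2\isdef\sum_{j,j'}\frac{|(\cQ_i-\bar\cQ_i)(e^{\mathrm ij\cdot},e^{\mathrm ij'\cdot})|^2}{(1+j^2)(1+j'^2)}
\]
satisfies $\E Z_i^2\le C/N$. By Cauchy--Schwarz, simultaneously for all $\alpha,\beta$,
\begin{equation}
|(\cQ_i-\bar\cQ_i)(\alpha,\beta)|\le Z_i\|\alpha\|_{H^1}\|\beta\|_{H^1}.
\label{eq:HS}
\end{equation}
Set
\[
Z\isdef2T(g)+N^{-1}+\Psi(x)+Z_0+Z_1+|v_{N+1}|/\sqrt N .
\]
Then $\E Z^2\le C(j_0)/N$. It remains to bound $\|\hat g-g\|$ pathwise by a constant multiple of $Z$.

\subsection{The unstable case}

Let $\Delta=\hat g-g$, $\alpha=\Delta-\langle\Delta\rangle$, and $t=\|\Delta\|+Z$. Let $\Delta_{\rm low}$ be the part of $\Delta$ with frequencies $|j|\le j_0$, and let $\hat x$ be the backward simulation with $\hat g$. Since $T(\hat g)\le T(g)+1/N$,
\begin{equation}
\|\Delta_{\rm low}\|\le Z,\qquad\Psi(\hat x)+\Psi(x)\le Z,\qquad\|\Delta\|\le Z+1/j_0 .
\label{eq:basic}
\end{equation}
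The inequalities $\|\Delta'\|^2\le\|\Delta\|\|\Delta''\|$ and $\|\Delta'\|_\infty^2\le C\|\Delta'\|\|\Delta''\|$ give
\begin{equation}
\|\Delta\|_{H^1}^2\le C\|\Delta\|,\qquad\|\Delta\|_\infty+\|\Delta'\|_\infty\le C\|\Delta\|^{1/4}.
\label{eq:interp}
\end{equation}
By \eqref{eq:unif}, \eqref{eq:HS} with $i=0$, and \eqref{eq:interp}, we have $|\Delta(x)|_N+|\alpha(x)|_N\le Ct$.

\emph{Linearization.} The error $e_k=\hat x_k-x_k$ satisfies $e_{N+1}=v_{N+1}$ and $e_{k+1}=\Delta(x_k)+a_ke_k$, where $a_k$ is the mean of $a+\hat g'$ between $x_k$ and $\hat x_k$. Since $a_k\ge\lambda$, Young's convolution inequality gives $|e|_N\le Ct$. Moreover, $|a_k-f'(x_k)|\le\|\Delta'\|_\infty+|e_k|$. Solving backward with $f'(x_k)$ in place of $a_k$ yields
\begin{equation}
\Big|e_k+\sum_{l=k}^N\frac{\Delta(x_l)}{f'(x_k)\cdots f'(x_l)}\Big|\le\sum_{l=k}^N\lambda^{k-l}\big(\|\Delta'\|_\infty|e_l|+e_l^2\big)+\lambda^{k-N-1}|v_{N+1}|.
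\label{eq:lin}
\end{equation}

\emph{Upper bound on $\bar\cQ_1$.} Let $\psi$ be the periodic primitive of $\alpha$ with mean zero. Cauchy--Schwarz gives $|N^{-1}\sum_k\omega_k\psi(z_k)|\le\Psi(z)\|\Delta\|$ for every sequence $z$. Apply this to $\hat x$ and to $x$, subtract, and use Taylor's formula with \eqref{eq:basic}:
\[
\Big|\frac1N\sum_{k=1}^N\omega_k\alpha(x_k)e_k\Big|\le Z\|\Delta\|+C\|\Delta'\|_\infty t^2 .
\]
Now substitute \eqref{eq:lin}. The main term is $-\cQ_1(\alpha,\Delta)$. The three remainders contribute at most $C\|\Delta'\|_\infty t^2$, $C\|\Delta\|_\infty t^2$, and $CZt$. With \eqref{eq:HS} and \eqref{eq:interp}, this gives
\begin{equation}
|\bar\cQ_1(\alpha,\Delta)|\le CZt+C\|\Delta\|^{1/4}t^2 .
\label{eq:upper}
\end{equation}

\emph{Lower bound on $\bar\cQ_1$.} Separating $k=l$ from $k<l$ and using \eqref{eq:unif},
\[
\bar\cQ_1(\alpha,\Delta)=\Big\langle\frac{\alpha\Delta}{f'}\Big\rangle+\frac1N\sum_{l=1}^N\Big\langle\Delta\,\frac{\nu(\cdot-\bar x_l)}{f'}\Big\rangle\sum_{k=1}^{l-1}\frac{\omega_k\alpha(x_k)}{f'(x_k)\cdots f'(x_{l-1})}.
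\]
Since $|\langle\Delta\rangle|\le Z$, the first term is at least $\|\Delta\|^2/(a+1)-Z\|\Delta\|$. The functions $\nu(\cdot-\bar x_l)/f'$ have $H^1$ norm at most $C$. Splitting $\Delta$ at frequency $j_0$ shows that their inner products with $\Delta$ are at most $C(Z+\|\Delta\|/j_0)$ in modulus. The second term is therefore at most $Ct(Z+\|\Delta\|/j_0)$ in modulus. Together with \eqref{eq:upper}, we obtain
\[
\|\Delta\|^2\le C_3\big(Zt+(j_0^{-1}+\|\Delta\|^{1/4})t^2\big),
\]
where $C_3$ does not depend on $j_0$.

Choose $j_0$ so that $4C_3(j_0^{-1}+(2/j_0)^{1/4})\le1/2$. If $Z>1/j_0$, then $\|\Delta\|\le1\le j_0Z$. Otherwise \eqref{eq:basic} gives $\|\Delta\|\le2/j_0$. In that case either $\|\Delta\|\le Z$, or $t\le2\|\Delta\|$ and the last display gives $\|\Delta\|\le4C_3Z$. Taking second moments proves (i).

\subsection{The stable case}

Let $|a|\le1/2$, and reveal $x_0$ to the learner. Every map $\xi\mapsto a\xi+g(\xi)$ is $3/4$-Lipschitz. For the same input and initial state, the trajectories under $g$ and $\tilde g$ therefore differ by at most $4\|g-\tilde g\|_\infty$. By the chain rule, for every controller, the Kullback--Leibler divergence between the laws of $(x_0,c,u,y)$ is at most $8(N+2)\|g-\tilde g\|_\infty^2/\sigma_v^2$.

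The rest is the standard construction \citep[Section~2.6]{tsybakov}. Place $q\ge16$ disjoint rescaled copies of a smooth bump in one period, with height a small multiple of $q^{-r}$, so that all subset sums lie in $\mathcal G_r$. The Varshamov--Gilbert bound provides at least $2^{q/8}$ subsets that differ pairwise in at least $q/8$ bumps. The corresponding functions are at $L^2$ distance at least a constant times $q^{-r}$, and their pairwise divergences are at most $CNq^{-2r}$. Take $q$ to be a large multiple of $N^{1/(2r+1)}$. Fano's inequality then bounds the probability of selecting the wrong function away from zero. The risk is thus at least a constant times $q^{-2r}$, which proves (ii). \qed

\end{document}
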